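# Limits of Tuning for Accelerated Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient methods learn at the optimal rate in least squares with the square root of the number of iterations used by gradient descent. We determine how many more iterations can be saved by tuning their parameters to the data. Under source and capacity conditions with exponents $r$ and $\gamma$, the best excess risk achievable by choosing among $M$ schedules of $t$ iterations is, up to constants,
$$
\Big(t^2\min\{t,\sqrt{1+\log M}\}^{\gamma}\Big)^{-2r}+n^{-\frac{2\gamma r}{2\gamma r+1}}.
$$
Hence a polynomial saving requires exponentially many candidates. We also determine, up to logarithms, the best risk of heavy-ball when its parameters carry $b$ bits per iteration and are chosen with full knowledge of the sample. For fixed $b$, such a method can polynomially outperform standard acceleration if and only if $\gamma>2$. The lower bounds combine random spectra with estimates for subharmonic functions.

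## 1 Introduction

When an iterative method is used for learning, the number of iterations controls both its cost and its regularization. It is then natural to compare methods by the time they take to reach the best possible test error. For least squares in a Hilbert space, Pagliana and Rosasco [14] made this comparison for gradient descent, Nesterov's method, and the variant of heavy-ball known as the $\nu$-method. In their basic setting all three reach the optimal excess risk $n^{-1/2}$ from $n$ samples. Gradient descent takes $n^{1/2}$ iterations, and the accelerated methods take $n^{1/4}$.

The step sizes and momenta in that analysis are fixed before the data are seen. For such schedules, the quadratic gain is known to be optimal in deterministic problems [8, 13, 16]. Conjugate gradient, whose parameters are exact real functions of the data, is polynomially faster when the eigenvalues decay [8, 16]. Most uses of momentum fall between these two cases. One tries finitely many schedules and keeps the best, or adjusts the parameters along the run and stores them with finitely many digits.

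In this paper we find how far either kind of adaptation can improve the bounds of [14]. In the basic setting, the number of iterations needed when tuning over $M$ schedules is of order
$$
\max\Big\{\Big(\frac{n}{1+\log M}\Big)^{1/4},\ n^{1/6}\Big\}.
$$
A grid of polynomial size can therefore save a factor $(\log n)^{1/4}$, and no more. For heavy-ball with $b$ bits per iteration the answer, up to logarithms, is $\max\{n^{1/4}b^{-1/2},n^{1/6}\}$. In this second model a transition appears when the eigenvalues decay faster than $i^{-2}$. Beyond that point three bits per iteration already give a polynomial gain.

## 2 Learning with (tuned) gradient methods

Let $\mathcal X$ be a separable, infinite-dimensional real Hilbert space. We observe $n$ independent samples $(x_i,y_i)$ from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. The risk is $\mathcal E(w)=\mathbb E(\langle w,x\rangle-y)^2$.

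Define $S:\mathcal X\to L^2(\rho_{\mathcal X})$ by $Sw=\langle w,\cdot\rangle$, and put $\Sigma=S^*S$ and $L=SS^*$. If $f_{\mathcal H}$ is the projection of the regression function onto the closure of the range of $S$, then
$$
\mathcal E(w)-\inf\mathcal E=\|Sw-f_{\mathcal H}\|^2 .
$$
On the sample, write $(Xw)_i=\langle w,x_i\rangle$, $X^*\mathbf y=\frac1n\sum_i y_ix_i$ and $\hat\Sigma=X^*X$.

Fix $r>0$ and $\gamma\ge1$ with $2r+1/\gamma>1$. We use the standard regularity conditions with normalized constants.

**Assumption 1.** We have $f_{\mathcal H}=L^rg_0$ with $\|g_0\|\le1$, and
$$
\mathcal N(\lambda):=\operatorname{Tr}\big(L(L+\lambda)^{-1}\big)\le\lambda^{-1/\gamma}\quad(\lambda>0),\qquad
\mathbb E\big[(y-f_{\mathcal H}(x))^2\,x\otimes x\big]\preceq4\Sigma .
$$

The last condition is automatic if $r\ge1/2$ or if $f_{\mathcal H}$ is the regression function. Set
$$
\theta=\frac{\gamma}{2\gamma r+1}<1,\qquad \lambda_n=n^{-\theta},\qquad q=\lceil r\rceil,\qquad \ell_t=1+\log t .
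$$
The minimax rate is $\lambda_n^{2r}$. Positive constants $c,C$, and those implicit in $\asymp$, depend at most on $r$ and $\gamma$.

### 2.1 Lists of schedules and heavy-ball with few bits

Consider a method that starts at zero and forms linear combinations of $t$ gradients of the empirical risk. Its output is
$$
\hat w_p=g(\hat\Sigma)X^*\mathbf y,\qquad g(\sigma)=\frac{1-p(\sigma)}{\sigma},
$$
where the *residual* $p$ is a real polynomial of degree at most $t$ with $p(0)=1$. For a family $\mathcal F$ of residuals, define
$$
\mathcal R_n(\mathcal F)=\inf_{\hat p}\ \sup_\rho\ \mathbb E\|S\hat w_{\hat p}-f_{\mathcal H}\|^2 .
$$
The infimum runs over all rules that select $\hat p\in\mathcal F$ from the sample. The supremum runs over the distributions satisfying Assumption 1. We do not charge for the selection, which makes lower bounds stronger.

**Tuning over a list.** Let $\mathcal R(n,t,M)$ be the infimum of $\mathcal R_n(\mathcal F)$ over families of at most $M$ residuals of degree at most $t$. The value $M=\infty$ allows all such residuals. This model covers any grid of step sizes, momenta, restart times, averaging weights and stopping times. The methods in [14] correspond to $M=1$.

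**Heavy-ball with few bits.** Let $\hat w_{-1}=\hat w_0=0$ and
$$
\hat w_\nu=\hat w_{\nu-1}-\alpha_\nu X^*(X\hat w_{\nu-1}-\mathbf y)+\beta_\nu(\hat w_{\nu-1}-\hat w_{\nu-2}),\qquad 1\le\nu\le t. \tag{1}
$$
Each pair $(\alpha_\nu,\beta_\nu)$ must belong to a prescribed *menu* $\mathcal A_\nu\subset[0,\infty)^2$ with at most $2^b$ elements. Let $\mathcal R^{\rm hb}(n,t,b)$ be the infimum of $\mathcal R_n(\mathcal F)$ over the families generated by such menus. This model covers the $\nu$-method. It also covers line searches and conjugate gradient when the pair of parameters is rounded to $b$ bits. Operations on vectors are exact.

## 3 Spectral filtering for tuned methods

A fixed schedule must regularize on the whole interval $[0,1]$. A tuned schedule only needs to do so at the eigenvalues of $\hat\Sigma$, and its residual may be very large between them. We now quantify the information needed to use this freedom.

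### 3.1 Filters adapted to the spectrum

**Definition 1.** A function $p$ with $p(0)=1$ is a *$\lambda$-filter* for $\hat\Sigma$, with constant $F\ge1$, if at every eigenvalue $\sigma$ of $\hat\Sigma$
$$
|1-p(\sigma)|\le F\frac{\sigma}{\sigma+\lambda},\qquad |p(\sigma)|\le F\Big(\frac{\lambda}{\sigma+\lambda}\Big)^q .
$$

Below, $F$ always depends only on $r$ and $\gamma$. Call $\hat\Sigma$ *$k$-admissible* if its ordered eigenvalues satisfy $\hat\sigma_i\le2^{\gamma+1}i^{-\gamma}$ for $i\le k$.

**Proposition 1.** *Let $k,m\ge2$ be integers and let $\lambda=m^{-2}k^{-2-\gamma}$.*

*(i) There is a list of at most $\exp(Ck^2)$ residuals of degree at most $4qkm$ that contains a $\lambda$-filter for every $k$-admissible $\hat\Sigma$.*

*(ii) For every $b\ge3$ there is a single menu of at most $2^b$ pairs, containing $(0,0)$, with the following property. For every $k$-admissible $\hat\Sigma$, iteration (1) can produce a $\lambda$-filter in at most $Ckm\,(1+k\log(km)/b)$ steps.*

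The construction places zeros near the $k$ largest eigenvalues, which permits steps $k^\gamma$ times longer. Each of these eigenvalues must be specified with about $k$ bits on average. This precision does not depend on $m$, because the same zeros are reused throughout the run.

### 3.2 Spectra that no candidate can filter

The converse uses eigenvalues spread at random over dyadic scales. Let $k_0,\dots,k_J\ge2$ be integers. Divide $I_j=[2^{-j-1},2^{-j}]$ into $k_j$ cells $I_{ji}$ of length $h_j=2^{-j-1}/k_j$. Let $I_{ji}^*$ be the interval with the same center as $I_{ji}$ and length $3h_j$.

**Definition 2.** A *random grid* is a family of independent variables $\xi_{ji}\in I^*_{ji}$, for $0\le j\le J$ and $1\le i\le k_j$, such that $\xi_{ji}$ has density at most $2/h_j$.

**Proposition 2.** *There are absolute constants $\eta\in(0,1/4)$ and $K\ge2$ with the following property. Let $J=\lceil\log_2(t/\eta)\rceil$, and consider either of these cases.*

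*(a) The family $\mathcal F$ has at most $M$ residuals of degree at most $t$, and*
$$k_j=\big\lceil K(j+1)^4\min\{t,\sqrt{1+\log M}\}\big\rceil .$$

*(b) The family $\mathcal F$ is generated by (1) with menus of size at most $2^b$, where $1\le b\le t$, and*
$$k_j=\big\lceil K\ell_t^3\min\{2^jb,\sqrt{bt}\}\big\rceil .$$

*Then, for every $s>0$ and every random grid, with probability at least $3/4$,*
$$
\sum_{j=0}^J\frac1{k_j}\sum_{i=1}^{k_j}p(s\xi_{ji}^2)^2\ge\eta\qquad\text{for all }p\in\mathcal F .
$$

In (a), about $k$ random points per scale defeat $\exp(ck^2)$ polynomials at once, even if their degree is far larger than $k$. This matches Proposition 1(i). Part (b) also uses the fact that a stretch of consecutive iterations carries only $b$ bits per step.

### 3.3 Comparing the different models

The table gives the order of the largest value of $1/\lambda$ that can be guaranteed after $t$ iterations. The heavy-ball rows hold for $3\le b\le t$, up to powers of $\log t$.

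| Method | $1/\lambda$ |
|---|---|
| Gradient descent with constant step | $t$ |
| One accelerated schedule | $t^2$ |
| Best of $M$ schedules | $t^2\min\{t,\sqrt{1+\log M}\}^\gamma$ |
| Heavy-ball with $b$ bits, $\gamma\le2$ | $t^2b^\gamma$ |
| Heavy-ball with $b$ bits, $\gamma\ge2$ | $(tb)^{1+\gamma/2}$ |
| All residuals of degree $t$ | $t^{2+\gamma}$ |

## 4 Learning properties of tuned methods

We begin with the setting of Theorem 1 in [14], and then treat general exponents. All proofs are in the appendices.

### 4.1 Attainable case

For $r=1/2$ and $\gamma=1$, Assumption 1 says exactly that the risk has a minimizer of norm at most one.

**Theorem 1.** *In this case, for all $n,t\ge1$ and $1\le M\le\infty$,*
$$
\mathcal R(n,t,M)\asymp\frac1{t^2\sqrt{1+\log M}}+\frac1{t^3}+\frac1{\sqrt n}.
$$

The three terms reflect the limits on tuning, on iterations and on data. For $M=1$, the stopping time $n^{1/4}$ of [14] is optimal up to a constant. For $M=n^a$ with fixed $a>0$, it can be reduced to order $(n/\log n)^{1/4}$ and no further. Reaching the floor $n^{1/6}$ requires $\log M$ of order at least $n^{1/3}$.

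### 4.2 General source and capacity conditions

**Theorem 2.** *Let $\Lambda=t^2\min\{t,\sqrt{1+\log M}\}^\gamma$. For all $n,t\ge1$ and $1\le M\le\infty$,*
$$
\mathcal R(n,t,M)\asymp\Lambda^{-2r}+n^{-\frac{2\gamma r}{2\gamma r+1}} .
$$

The number of iterations needed to reach the minimax rate is therefore of order
$$
\max\Big\{n^{\frac{\gamma}{4\gamma r+2}}(1+\log M)^{-\gamma/4},\ \ n^{\frac{\gamma}{(\gamma+2)(2\gamma r+1)}}\Big\}.
$$
For $M=1$ this is the stopping rule of Theorem 2 in [14].

**Theorem 3.** *Let $\Lambda=\max\{t^2b^\gamma,(tb)^{1+\gamma/2}\}$. For all $n\ge1$ and $3\le b\le t$,*
$$
c\Big(\ell_t^{-C}\Lambda^{-2r}+n^{-\frac{2\gamma r}{2\gamma r+1}}\Big)\le\mathcal R^{\rm hb}(n,t,b)\le C\Big(\ell_t^{C}\Lambda^{-2r}+n^{-\frac{2\gamma r}{2\gamma r+1}}\Big).
$$

Suppose that $b$ is at most polylogarithmic in $n$. If $\gamma\le2$, no rule for choosing the heavy-ball parameters improves the stopping time $n^{\theta/2}$ of the $\nu$-method by more than logarithmic factors. If $\gamma>2$, the optimal stopping time drops to $n^{2\theta/(2+\gamma)}$, again up to logarithms.

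Theorem 3 does not follow from counting schedules. In the attainable case with fixed $b$, an unrestricted list of $2^{bt}$ residuals reaches the minimax rate at $t\asymp n^{1/5}$. The $2^{bt}$ schedules of heavy-ball need about $n^{1/4}$ iterations.

The proofs give two further facts about both theorems.

- When $\Lambda\le n^\theta$ and $n$ is large, the lower bound is realized by a distribution with noiseless outputs. With probability at least $1/2$, *every* candidate has excess risk of the stated order or larger. Selecting by the true test error would not help.
- When $r\le1$, the upper bound is attained by keeping the candidate with the smallest training error plus $\lambda\|w\|^2$, for the value of $\lambda$ used in the construction.

### 4.3 Related work

The closest work is that of Velikanov and Yarotsky [16], which builds on Nemirovskii and Polyak [13] and on the theory of iterative regularization [8]. For deterministic quadratic problems with power-law spectra, they establish the tight rates $t^{-4r}$ for predefined schedules and $t^{-2r(2+\gamma)}$ for conjugate gradient, in our notation. These are the optimization terms of Theorem 2 at $M=1$ and $M=\infty$. Our contribution is the whole range between them, together with Theorem 3. Arjevani and Shamir [1] prove lower bounds for schedules that depend only on smoothness and strong convexity parameters. We restrict the amount of side information but allow it to be any function of the sample.

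Greenbaum [10] bounds the error of finite-precision conjugate gradient through polynomials that are small on intervals around the eigenvalues. Musco, Musco and Sidford [12] prove degree lower bounds for such polynomials, using eigenvalues spread over dyadic scales; see also [9]. We impose no smallness on intervals. Our residuals only need to be small at the eigenvalues themselves. Inexact gradients are studied in [7], and a trade-off between samples and the rank of a preconditioner for streaming methods is studied in [17]. Statistical rates for kernel conjugate gradient are given in [3].

Several ingredients of our proofs are classical. Removing outlying eigenvalues by linear factors is standard in the analysis of conjugate gradient [2]. Summing defects over dyadic scales is in the spirit of the criterion of Carleson and Totik [5] for optimal smoothness of Green's functions. We also use Trudinger's exponential integrability argument and Zygmund's estimate for conjugate functions [18], and we prove the forms we need. The passage from filters to risk bounds follows [4, 6, 14].

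## 5 Conclusion

The quadratic saving obtained by acceleration is hard to improve through tuning. The gain from a list of schedules is a power of the logarithm of its size, until the limit for all polynomial methods is reached. Heavy-ball with a fixed number of bits per step gains a power of $n$ exactly when $\gamma>2$.

These are worst-case statements, and the hard distribution depends on $n$ and on the family. They concern methods whose iterates lie in the span of full gradients, so they do not cover stochastic methods or general preconditioners. The schedules in Proposition 1 serve to prove sharpness: they use exact vector arithmetic, and part (ii) uses momenta larger than one. We leave open the exact logarithmic factors in Theorem 3 and the range $2r+1/\gamma\le1$.

## 6 Appendix: filtering properties of tuned methods

We use the following observation in both directions. For $a\in\mathbb C$ and $\sigma\ge0$,
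$$
|1-\sigma\max(\operatorname{Re}a,0)|\le|1-\sigma a|. \tag{2}
$$
Thus any residual can be replaced by a product $\prod_l(1-a_l\sigma)$ with $a_l\ge0$, without increasing its degree or its modulus on $[0,\infty)$.

### 6.1 Proof of Proposition 1

For $m\ge2$, define the Fejér polynomial by
$$
\varphi_m(\sin^2\omega)=\frac{\sin^2(m\omega)}{m^2\sin^2\omega}.
$$
It is a residual of degree $m-1$, with zeros $\sin^2(\pi l/m)$ for $1\le l<m$. Its leading coefficient is $\pm4^{m-1}/m^2$, and $\varphi_m'(0)=-(m^2-1)/3$. We have
$$
0\le\varphi_m(\sigma)\le\frac1{1+m^2\sigma/4}\quad(0\le\sigma\le1),\qquad
|\varphi_m(\sigma)|\le(4\max\{1,\sigma\})^m\quad(\sigma\ge0). \tag{3}
$$
For the first bound, use $\varphi_m(\sigma)\le1/(m^2\sigma)$ when $\sigma\ge2/m^2$. For smaller $\sigma$ all linear factors are positive, so $\varphi_m(\sigma)\le e^{-(m^2-1)\sigma/3}\le e^{-m^2\sigma/4}$. The second bound follows from the factorization.

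**Removing the largest eigenvalues.** Put
$$
s=2^{\gamma+1}k^{-\gamma},\qquad v_i=(k/i)^\gamma,\qquad \delta_i=s(32v_i^3)^{-k}.
$$
By admissibility, the set $E=\{i:\hat\sigma_i>s\}$ is contained in $\{1,\dots,k-1\}$, and $\hat\sigma_i\le sv_i$ for $i\in E$. Let $\zeta_i$ be $\hat\sigma_i$ rounded up to a multiple of $\delta_i$. Define
$$
\psi(\sigma)=\Big[\varphi_k\Big(\frac{\sigma}{2s}\Big)\prod_{i\in E}\Big(1-\frac{\sigma}{\zeta_i}\Big)\Big]^2,\qquad
\mathcal K=[0,2s]\cup\bigcup_{i\in E}[\hat\sigma_i-\delta_i,\hat\sigma_i+\delta_i].
$$
Index $i$ has at most $(Cv_i^4)^k$ possibilities, including absence from $E$. Since $\sum_{i\le k}\log(k/i)\le k$, there are at most $\exp(Ck^2)$ possible polynomials $\psi$.

We claim that
$$
0\le\psi(\sigma)\le\frac1{1+k^2\sigma/(8s)}\qquad(\sigma\in\mathcal K). \tag{4}
$$
On $[0,2s]$ this follows from (3), because $\zeta_i>s$. If $|\sigma-\hat\sigma_i|\le\delta_i$, then $0<\sigma\le2sv_i$. The $i$-th linear factor has modulus at most $2\delta_i/s$, and each of the others has modulus at most $2v_i$. Hence
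$$
\sqrt{\psi(\sigma)}\le(4v_i)^k(2v_i)^k\,\frac{2\delta_i}{s}=2(4v_i)^{-k}.
$$
This gives $\psi(\sigma)\le1/(k^2v_i)$, while $1+k^2\sigma/(8s)\le k^2v_i$. The claim follows.

**Proof of (i).** Consider the residual $[\psi\,\varphi_m(1-\psi)]^q$, whose degree is at most $T=4qkm$. By (3) and (4), on $\mathcal K\setminus\{0\}$,
$$
0\le\psi\,\varphi_m(1-\psi)\le\min\Big\{1,\frac{4\psi}{m^2(1-\psi)}\Big\}\le\min\Big\{1,\frac{C\lambda}\sigma\Big\}.
$$
Apply (2) to obtain $p(\sigma)=\prod_{l\le T}(1-a_l\sigma)$, with $a_l\ge0$ and
$$
|p(\sigma)|\le\min\{1,(C\lambda/\sigma)^q\}\qquad(\sigma\in\mathcal K). \tag{5}
$$
Markov's inequality states that $|p'|\le2T^2\sup_I|p|/|I|$ on an interval $I$. Taking $I=[0,2s]$ gives
$$
\sum_la_l=|p'(0)|\le T^2/s\le C/\lambda. \tag{6}
$$
If $\sigma\sum a_l\le1$, then $0\le1-p(\sigma)\le\sigma\sum a_l$. At all other eigenvalues, $\sigma\ge c\lambda$ and $|1-p(\sigma)|\le C$. Since $\mathcal K$ contains the spectrum, $p$ is a $\lambda$-filter.

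**Proof of (ii).** We first round the numbers $a_l$. Let $\delta=\delta_1=\min_i\delta_i$, so that $\delta\le1/2$ and $\log(1/\delta)\le Ck\log k$. Round each $a_l$ down to a multiple $\tilde a_l$ of $\delta'=\delta/T^2$.

Let $\sigma\in(0,1]$ be an eigenvalue. Then $[\sigma(1-\delta),\sigma(1+\delta)]\subset\mathcal K$. By Bernstein's growth estimate, a polynomial of degree at most $T$ that is bounded by one on $[-1,1]$ has modulus at most $(y+\sqrt{1+y^2})^T\le e^{Ty}$ at $\mathrm iy$, for $y\ge0$. For $z=\sigma(1+\mathrm i\delta/T)$, (5) therefore gives
$$
|p(z)|\le C\min\{1,(\lambda/\sigma)^q\}.
$$
For $a\ge0$ we have $|1-az|\ge|1-a\sigma|$. We also have $|1-az|\ge\delta/(2T)$, by considering the distance from $1$ to the ray through $z$. Thus
$$
|1-\tilde a_l\sigma|\le|1-a_l\sigma|+\delta'\le(1+2/T)\,|1-a_lz|.
$$
The rounded product satisfies (5) on the spectrum up to a constant, and it satisfies (6). It is therefore a $\lambda$-filter. It is also the residual of gradient descent with step sizes $\tilde a_l$.

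It remains to simulate each of these steps. Let $Q=2^{\lfloor(b-1)/2\rfloor}$ and take the menu
$$
\{(\delta'D,0):0\le D\le Q\}\ \cup\ \{(0,QD/D'):1\le D,D'\le Q\},
$$
where $D,D'$ are integers. It has at most $Q^2+Q+1\le2^b$ elements.

If $\tilde a_l>0$, write $\tilde a_l/\delta'=\sum_{\nu=0}^dD_\nu Q^\nu$ with digits $D_\nu\in\{1,\dots,Q\}$. Every positive integer has such an expansion. Apply (1) with the pair $(\delta'D_0,0)$, followed by $(0,QD_\nu/D_{\nu-1})$ for $\nu=1,\dots,d$. If the block starts at $w$, its displacements are $-\delta'D_\nu Q^\nu X^*(Xw-\mathbf y)$. Their sum is the required gradient step. Finally, (6) gives $d\le\log_Q(\tilde a_l/\delta')\le Ck\log(km)/b$. ∎

### 6.2 Lemmas for Proposition 2

All constants in this subsection are absolute. Let
$$
P(z)=\prod_{l=1}^t(1-a_lz^2),\qquad a_l\ge0,\qquad G(y)=\log P(\mathrm iy)=\max_{|z|\le y}\log|P(z)|.
$$
The function $G$ is nonnegative and nondecreasing, and $G(vy)\le v^2G(y)$ for $v\ge1$. Put
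$$
G_j=G(2^{-j}),\qquad U_j=\frac1{|I_j|}\int_{I_j}\log^+|P(x)|\,dx,\qquad V_j=\frac1{k_j}\sum_iP(\xi_{ji})^2 .
$$
The first lemma reduces the problem to comparing the integrals $U_j$ with the sampled values $V_j$.

**Lemma 1.** *There is an absolute constant $\eta\in(0,1/4)$ with the following property. Suppose that $2^J\ge t/\eta$ and*
$$
U_j\le V_j+\varepsilon_j(1+G_j+2^{-j}t)\qquad(0\le j\le J), \tag{7}
$$
*where $\varepsilon_j\ge0$ and $\sum_j\varepsilon_j\le\eta$. Then $\max_jV_j\ge\eta$.*

*Proof.* The function $a\mapsto2\int_{1/2}^1\log|1-ax^2|\,dx-\log(1+a)$ is continuous on $[0,\infty)$ and has a finite limit at infinity. It is thus bounded below, and $G_0\le U_0+Ct$. For $x\ge1$ we also have $\log|P(x)|\le G_0+2t\log x$.

Since $P$ is even and has only real zeros, Poisson's formula gives
$$
G(y)=\frac2\pi\int_0^\infty\log|P(x)|\,\frac{y\,dx}{x^2+y^2}.
$$
Take $y\ge2^{-J}$. The interval $[0,2^{-J-1}]$ contributes at most $G(y)/\pi$. The interval $I_j$ contributes at most $Cy2^jU_j$. The half-line $[1,\infty)$ contributes at most $Cy(G_0+t)$. Consequently, for an absolute $C_0\ge1$,
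$$
\Gamma:=\max_{0\le j\le J}2^jG_j\le C_0\Big(t+\sum_{j=0}^J2^jU_j\Big).
$$
Set $\eta=1/(100C_0)$ and suppose that every $V_j<\eta$. By (7) and $t\le\eta2^J$,
$$
\Gamma\le C_0(5\eta2^J+\eta\Gamma).
$$
Hence $G_J\le5/99$, and $4^{-J}\sum a_l\le e^{G_J}-1<1/8$. It follows that $P(x)\ge1-x^2\sum a_l\ge1/2$ on $[0,2^{1-J}]$. This interval contains every $\xi_{Ji}$, so $V_J\ge1/4$, a contradiction. ∎

The square root in Theorem 2 comes from the next estimate.

**Lemma 2.** *For every $P$ and every realization of the grid,*
$$
U_j\le V_j+C\frac{t}{k_j}(1+G_j). \tag{8}
$$
*For fixed $P$, $j$ and $\tau\ge0$, with probability at least $1-e^{-\tau}$,*
$$
U_j\le V_j+C\frac{\sqrt{k_j+\tau}}{k_j}(1+G_j). \tag{9}
$$

*Proof.* Let $u=\frac12\log(1+|P|^2)$. This function is smooth, nonnegative and subharmonic on $\mathbb C$. It satisfies $\log^+|P|\le u\le|P|^2$, and $u\le1+16G_j$ on $|z|\le2^{2-j}$.

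On the real line, $u$ has at most $4t$ intervals of monotonicity. Its variation on $[0,2^{1-j}]$ is therefore at most $Ct(1+G_j)$. The intervals $I_{ji}^*$ have bounded overlap, so the sum of the oscillations of $u$ over them obeys the same bound. This proves (8).

For (9), define
$$
e_i=\int_{I_{ji}^*\times[0,3h_j]}|\nabla u|^2 .
$$
Choose a smooth cutoff $\chi$ that equals one on $|z|\le2^{1-j}$, is supported in $|z|\le2^{2-j}$, and satisfies $|\nabla\chi|\le C2^j$. Integrating $\chi^2u\Delta u\ge0$ by parts gives $\int\chi^2|\nabla u|^2\le4\int u^2|\nabla\chi|^2$. The squares defining $e_i$ have bounded overlap and lie where $\chi=1$. Hence
$$
\sum_ie_i\le C(1+G_j)^2. \tag{10}
$$

Let $\bar u_i$ be the mean of $u$ on $I_{ji}^*$. If $e_i=0$, then $u$ is constant on that interval, and the cell contributes no error. Otherwise we have the Trudinger-type estimate
$$
\frac1{|I_{ji}^*|}\int_{I^*_{ji}}\exp\Big(\frac{c\,(u-\bar u_i)^2}{e_i}\Big)dx\le2. \tag{11}
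$$
To verify it, rescale the square to $[0,\pi]^2$, which preserves $e_i$, and expand $u(x,y)=\sum_{m\ge0}c_m(y)\cos mx$. For $m\ge1$,
$$
m\,c_m(0)^2\le2\int_0^\pi\big(c_m'^2+m^2c_m^2\big)\,dy,
$$
so $\sum m\,c_m(0)^2\le Ce_i$. For $d>2$, the Hausdorff–Young and Hölder inequalities give
$$
\|u(\cdot,0)-\bar u_i\|_{L^d}\le C\sqrt{e_i}\Big(\sum_{m\ge1}m^{-\frac d{d-2}}\Big)^{\frac{d-2}{2d}}\le C\sqrt{d\,e_i}.
$$
Expanding the exponential proves (11).

The variables $Z_i=|u(\xi_{ji})-\bar u_i|/\sqrt{e_i}$ are independent. The density bound and (11) give $\mathbb Ee^{cZ_i^2}\le12$. Thus $\sum Z_i^2\le C(k_j+\tau)$ with probability at least $1-e^{-\tau}$. By (11) again, the mean of $u$ on $I_{ji}$ is at most $\bar u_i+C\sqrt{e_i}$. Therefore
$$
U_j\le V_j+\frac1{k_j}\sum_i\sqrt{e_i}\,(C+Z_i).
$$
Cauchy–Schwarz and (10) yield (9). ∎

For heavy-ball we factor the residual into pieces that depend on few parameters, and take a separate union bound for each piece.

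**Lemma 3.** *Fix $s>0$ and menus of size at most $2^b$. For each residual $p$ generated by (1), the polynomial $P(z)=p(sz^2)$ has the form above. For fixed $j$ and $\tau\ge0$, with probability at least $1-e^{-\tau}$, all these polynomials satisfy*
$$
U_j\le V_j+C\,\frac{t\ell_t\,\big(b+\tau+\log(2tk_j)\big)}{k_j}. \tag{12}
$$

*Proof.* **Factorization.** The value of $\beta_1$ has no effect, so set it to zero. The residuals satisfy
$$
p_\nu=(1+\beta_\nu-\alpha_\nu\sigma)p_{\nu-1}-\beta_\nu p_{\nu-2}.
$$
Hence $p_t(\sigma)=\det(B-\sigma A)$. Here $A=\operatorname{diag}(\alpha_\nu)$, and $B$ is symmetric tridiagonal with $B_{\nu\nu}=1+\beta_\nu$ and $B_{\nu-1,\nu}=\sqrt{\beta_\nu}$. The leading principal minors of $B$ are $p_\nu(0)=1$, so $B$ is positive definite.

For an interval of indices $W$, let $A_W,B_W$ be the principal submatrices and put
$$
P_W(z)=\frac{\det(B_W-sz^2A_W)}{\det B_W}.
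$$
This is a product of $|W|$ factors $1-az^2$, where $a\ge0$ runs over the eigenvalues of $sB_W^{-1/2}A_WB_W^{-1/2}$. By Sylvester's law of inertia, its number $N_W(x)$ of zeros in $(0,x)$ equals the number of negative eigenvalues of $B_W-sx^2A_W$.

Split $W$ into consecutive intervals $W',W''$. Removing the two matrix entries that connect them is a perturbation with at most one positive and one negative eigenvalue. Thus
$$
|N_W(x)-N_{W'}(x)-N_{W''}(x)|\le1. \tag{13}
$$
Bisect $\{1,\dots,t\}$ recursively, as evenly as possible, down to singletons. This fixed tree has fewer than $2t$ nodes, and $\sum_W|W|\le Ct\ell_t$. Put $R_W=P_W/(P_{W'}P_{W''})$ at internal nodes and $R_W=P_W$ at leaves. Then $P=\prod_WR_W$. Each $R_W$ has at most $4|W|$ zeros and poles, counted with multiplicity, and all are real. It depends only on the parameters indexed by $W$, so it has at most $2^{b|W|}$ possibilities.

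**One factor.** Fix $R=R_W$, and let $\Phi=\log R$ in the upper half-plane, with $\Phi(0)=0$. The function $\operatorname{Im}\Phi$ is bounded and harmonic. Away from finitely many points, its boundary values have modulus $\pi$ times the left side of (13), evaluated at $|x|$. At a leaf they have modulus $\pi N_W(|x|)\le\pi$. Hence $|\operatorname{Im}\Phi|\le\pi$.

The harmonic functions $\operatorname{Re}e^{\pm\Phi/3}$ therefore lie between $\frac12|R|^{\pm1/3}$ and $|R|^{\pm1/3}$. A positive harmonic function dominates the Poisson integral of its boundary values. Writing $\omega_z$ for the Poisson measure at $z$, we get
$$
\int|R(x)|^{\pm1/3}\,d\omega_z(x)\le2|R(z)|^{\pm1/3}.
$$
Let $o_i$ be the center of $I_{ji}$ and let $z_i=o_i+\mathrm ih_j$. On $I_{ji}^*$ the density of $\omega_{z_i}$ is at least $1/(11h_j)$. The independent variables
$$
D_{W,i}=\big|\log|R(\xi_{ji})|-\log|R(z_i)|\big|
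$$
thus satisfy $\mathbb Ee^{D_{W,i}/3}\le88$.

At most $28|W|$ centers lie within $3h_j$ of a zero or pole. For any $\tau'\ge0$, the sum of $D_{W,i}$ over these cells is at most $C(|W|+\tau')$ with probability at least $1-e^{-\tau'}$. For every other cell, deterministically,
$$
D_{W,i}\le C\sum_\zeta\frac{h_j}{|o_i-\zeta|},
$$
where $\zeta$ runs over the zeros and poles. These cells contribute at most $C|W|\log k_j$ in total.

**All factors.** Take $\tau'=b|W|+\log(2t)+\tau$, and use a union bound over the nodes and their possible factors. With probability at least $1-e^{-\tau}$, every schedule satisfies
$$
\sum_i\big|\log|P(\xi_{ji})|-\log|P(z_i)|\big|\le\sum_W\sum_iD_{W,i}\le Ct\ell_t\big(b+\tau+\log(2tk_j)\big).
$$
Finally, for $x\in I_{ji}$,
$$
\log|P(x)|\le\log|P(z_i)|+\sum_{\zeta}\frac{2h_j}{|z_i-\zeta|},
$$
where $\zeta$ now runs over the zeros of $P$ with multiplicity. Summed over $i$, the last term is at most $Ct\log k_j$. Take positive parts, average over the cells, and use $\log^+|P|\le P^2$ on the real line. This gives (12). ∎

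### 6.3 Proof of Proposition 2

By (2), each $p\in\mathcal F$ has an associated $P$ as in Section 6.2 with $|P(x)|\le|p(sx^2)|$ for real $x$. In case (b) we take $P(z)=p(sz^2)$. By Lemma 1, it suffices to verify (7) for all these polynomials, with $\sum\varepsilon_j\le\eta$. We allow failure probability $e^{-j-3}$ at level $j$. These probabilities sum to less than $1/4$.

*Case (a).* If $t\le\sqrt{1+\log M}$, use (8), which holds for all $P$ at once. Otherwise use (9) with $\tau=\log M+j+3$ and a union bound over $\mathcal F$. Either way, we may take $\varepsilon_j=CK^{-1/2}(j+1)^{-2}$.

*Case (b).* Note that $J+3\le C\ell_t$. If $2^jb\le\sqrt{bt}$, use (12) with $\tau=j+3$. Its error term is at most
$$
C\,\frac{\log K}{K\ell_t}\,2^{-j}t .
$$
If $2^jb>\sqrt{bt}$, use (9) with $\tau=bt+j+3$ and a union bound over the at most $2^{bt}$ schedules. Either way, we may take $\varepsilon_j=CK^{-1/2}/\ell_t$.

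In both cases $\sum_j\varepsilon_j\le CK^{-1/2}$, which is at most $\eta$ for a large absolute $K$. ∎

## 7 Appendix: learning bounds for tuned methods

### 7.1 From filters to upper bounds

Write $\Sigma_\lambda=\Sigma+\lambda$ and $\hat\Sigma_\lambda=\hat\Sigma+\lambda$. Let $\Omega_\lambda$ be the event $\frac12\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq\frac32\Sigma_\lambda$.

We use the operator Bernstein inequality [11; 15, Chapter 7]. Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le a$ and $\sum\mathbb EZ_i^2\preceq\Theta$, and put $v=\|\Theta\|$. For $u\ge\sqrt v+a/3$,
$$
\mathbb P\Big(\Big\|\sum Z_i\Big\|>u\Big)\le C\,\frac{\operatorname{Tr}\Theta}{v}\exp\Big(-\frac{u^2}{2v+2au/3}\Big).
$$
Apply it to $Z_i=n^{-1}\Sigma_\lambda^{-1/2}(x_i\otimes x_i-\Sigma)\Sigma_\lambda^{-1/2}$. We may take $a=1/(n\lambda)$ and $\Theta=(\Sigma_\lambda^{-1}\Sigma+e\otimes e)/(n\lambda)$, where $e$ is any unit vector. Enlarging $C$ to cover small $n$, we obtain
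$$
\mathbb P(\Omega_\lambda^c)\le Cn\exp(-cn^{1-\theta})\qquad(\lambda_n\le\lambda\le1). \tag{14}
$$

**Lemma 4.** *Let $\lambda_n\le\lambda\le1$.*

*(i) If $\lambda\le k^{-\gamma}$, then $\hat\Sigma$ is $k$-admissible on $\Omega_\lambda$.*

*(ii) Suppose that $\hat p$ is a $\lambda$-filter on $\Omega_\lambda$, and is either a $\lambda$-filter or the constant $1$ elsewhere. Then $\mathbb E\|S\hat w_{\hat p}-f_{\mathcal H}\|^2\le C\lambda^{2r}$.*

*Proof.* (i) The positive eigenvalues of $\Sigma$ satisfy $i/2\le\mathcal N(\sigma_i)\le\sigma_i^{-1/\gamma}$. On $\Omega_\lambda$, for $i\le k$, we get $\hat\sigma_i\le\frac32(2/i)^\gamma+\lambda/2\le2^{\gamma+1}i^{-\gamma}$.

(ii) Let $w_\lambda=S^*L^{r-1}\mathbf 1_{[\lambda,\infty)}(L)g_0$. Spectral calculus gives
$$
\|Sw_\lambda-f_{\mathcal H}\|\le\lambda^r,\qquad\|\Sigma_\lambda^{1/2-r}w_\lambda\|\le\sqrt2 .
$$
Put $\Delta=\Sigma_\lambda^{-1/2}X^*(\mathbf y-Xw_\lambda)$. Its mean is $\Sigma_\lambda^{-1/2}S^*(f_{\mathcal H}-Sw_\lambda)$, which has norm at most $\lambda^r$. By Assumption 1,
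$$
\mathbb E\|\Delta\|^2\le\lambda^{2r}+\frac1n\mathbb E\big[\|\Sigma_\lambda^{-1/2}x\|^2(y-\langle w_\lambda,x\rangle)^2\big]
\le\lambda^{2r}+\frac{8\mathcal N(\lambda)+2\lambda^{2r-1}}n\le11\lambda^{2r}.
$$
With $\hat g(\sigma)=(1-\hat p(\sigma))/\sigma$, we have
$$
\hat w_{\hat p}-w_\lambda=\hat g(\hat\Sigma)X^*(\mathbf y-Xw_\lambda)-\hat p(\hat\Sigma)w_\lambda .
$$
On $\Omega_\lambda$, Definition 1 then yields
$$
\|\hat\Sigma_\lambda^{1/2}(\hat w_{\hat p}-w_\lambda)\|\le C\|\Delta\|+\sqrt2\,\|\hat\Sigma_\lambda^{1/2}\hat p(\hat\Sigma)\Sigma_\lambda^{r-1/2}\|.
$$

If $r\le1$, the Löwner–Heinz inequality gives $\|\hat\Sigma_\lambda^{1/2-r}\Sigma_\lambda^{r-1/2}\|\le\sqrt2$, so the last term is at most $C\lambda^r$.

If $r>1$, the function $x^{r-1/2}$ has Lipschitz constant at most $C\lambda^{-1/2}$ on $[\lambda,2]$. A Lipschitz function of self-adjoint operators has the same Lipschitz constant in Hilbert–Schmidt norm. Since $\|\hat\Sigma_\lambda^{1/2}\hat p(\hat\Sigma)\|\le F\lambda^{1/2}$, replacing $\Sigma_\lambda^{r-1/2}$ by $\hat\Sigma_\lambda^{r-1/2}$ costs at most $C\|\Sigma-\hat\Sigma\|_{HS}$.

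In both cases, on $\Omega_\lambda$,
$$
\|\hat\Sigma_\lambda^{1/2}(\hat w_{\hat p}-w_\lambda)\|\le C\big(\|\Delta\|+\lambda^r+\|\Sigma-\hat\Sigma\|_{HS}\big). \tag{15}
$$
The right side does not depend on $\hat p$. Its second moment is at most $C\lambda^{2r}$, because $\mathbb E\|\Sigma-\hat\Sigma\|_{HS}^2\le1/n\le\lambda^{2r}$. Also $\|Sw\|\le\sqrt2\|\hat\Sigma_\lambda^{1/2}w\|$ on $\Omega_\lambda$. This bounds the contribution of $\Omega_\lambda$.

On the complement, $\|\hat w_{\hat p}\|\le F\lambda^{-1/2}\le F\sqrt n$. By (14), its contribution is at most $C\lambda_n^{2r}$. ∎

**Selection by penalized training error.** Let $r\le1$, and suppose that the family contains the constant $1$ and, on $\Omega_\lambda$, a $\lambda$-filter. Up to a term independent of $w$, the penalized training error equals $\|\hat\Sigma_\lambda^{1/2}(w-\hat w_{\rm ridge})\|^2$, where $\hat w_{\rm ridge}=\hat\Sigma_\lambda^{-1}X^*\mathbf y$. Since $q=1$, the ridge residual $\lambda/(\sigma+\lambda)$ is a $\lambda$-filter and satisfies (15). By the triangle inequality, the minimizing candidate satisfies (15) with three times the constant. Comparison with $w=0$ shows that its norm is always at most $\lambda^{-1/2}$. Thus Lemma 4(ii) holds for this rule as well.

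### 7.2 From random grids to lower bounds

We use distributions supported on finitely many orthogonal inputs. Suppose that the input $\sqrt{\sigma_a/\mu_a}\,e_a$ has probability $\mu_a$, where the $e_a$ are orthonormal and $0<\sigma_a\le\mu_a^\gamma$. These inputs have norm at most one. Every function on them is linear, so $f_{\mathcal H}$ is the regression function. The operator $L$ multiplies the value at input $a$ by $\sigma_a$, and
$$
\mathcal N(\lambda)\le\sum_a(\sigma_a/\lambda)^{1/\gamma}\le\lambda^{-1/\gamma}.
$$
Only the source condition and the bound $|y|\le1$ remain to be checked in each construction.

**Lemma 5.** *In either case of Proposition 2, put*
$$
\pi_j=\frac{(j+1)^{-2}}{\sum_{l=0}^J(l+1)^{-2}},\qquad \mu_j=\frac{\pi_j}{k_j},\qquad s=\min_{0\le j\le J}4^j\mu_j^\gamma .
$$
*Suppose that*
$$
\sum_{j=0}^J2k_j\exp\Big(-\frac{n\pi_j}{12k_j^3}\Big)\le\frac14. \tag{16}
$$
*Then there is a distribution with noiseless outputs, satisfying Assumption 1, for which with probability at least $1/2$*
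$$
\inf_{p\in\mathcal F}\|S\hat w_p-f_{\mathcal H}\|^2\ge c\,(s/t^2)^{2r}.
$$

*Proof.* Draw $\xi^0_{ji}$ independently and uniformly from $I_{ji}$. Use the construction above with mass $\mu_j$ and eigenvalue $\sigma_{ji}=s(\xi_{ji}^0)^2\le\mu_j^\gamma$ at input $(j,i)$. Give this input the output
$$
f_j=c_1(s4^{-J})^r\pi_j^{-1/2}.
$$
Since $s\le1$, $\pi_j\ge\frac12(J+1)^{-2}$ and $\sigma_{ji}\ge s4^{-j-1}$,
$$
f_j^2\le2c_1^2(J+1)^24^{-2rJ},\qquad\|L^{-r}f_{\mathcal H}\|^2\le c_1^2\sum_{j=0}^J4^{2r(j+1-J)}.
$$
Both quantities are at most one for a small $c_1$ depending only on $r$.

Let $n_{ji}$ be the number of occurrences of input $(j,i)$ in the sample. These counts are independent of the variables $\xi^0_{ji}$. The corresponding eigenvalue of $\hat\Sigma$ is $s\xi_{ji}^2$, where
$$
\xi_{ji}=\xi^0_{ji}\sqrt{n_{ji}/(n\mu_j)} .
$$
The prediction of $\hat w_p$ at this input is $(1-p(s\xi_{ji}^2))f_j$. Hence
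$$
\|S\hat w_p-f_{\mathcal H}\|^2=c_1^2(s4^{-J})^{2r}\sum_{j=0}^J\frac1{k_j}\sum_ip(s\xi_{ji}^2)^2. \tag{17}
$$

By Chernoff's bound and (16), with probability at least $3/4$ all counts satisfy $|n_{ji}/(n\mu_j)-1|\le1/(2k_j)$. Condition on any such counts. The $\xi_{ji}$ are then independent, satisfy $|\xi_{ji}-\xi^0_{ji}|\le h_j$, and have densities at most $2/h_j$. They form a random grid.

By Proposition 2 and $4^{-J}\ge\eta^2/(4t^2)$, the quantity (17) is at least $c(s/t^2)^{2r}$ for all $p\in\mathcal F$ with joint probability at least $9/16$. By Fubini's theorem, some fixed choice of the $\xi^0_{ji}$ has this property with probability at least $1/2$ over the sample. ∎

### 7.3 Proof of Theorems 1, 2 and 3

Theorem 1 is the case $r=1/2$, $\gamma=1$ of Theorem 2. Write $k_*=\min\{t,\sqrt{1+\log M}\}$.

**The statistical lower bound.** This part is standard; compare [4]. Take $m=\lceil n^{1/(2\gamma r+1)}\rceil$ orthogonal inputs, each with mass $1/m$ and eigenvalue $m^{-\gamma}$. At each input let $y\in\{-1,1\}$ have mean $\epsilon$ or $-\epsilon$, where $\epsilon=m^{-\gamma r}/2$. All $2^m$ resulting distributions satisfy Assumption 1.

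Two sample laws that differ in one sign have Kullback–Leibler divergence at most $4n\epsilon^2/m\le1$. By Pinsker's inequality, under uniformly random signs every estimator gets each sign wrong with probability at least $(1-2^{-1/2})/2$. Each such error costs at least $\epsilon^2/m$. Thus every estimator has worst-case expected excess risk at least $c\epsilon^2\ge c\lambda_n^{2r}$.

**The computational lower bounds.** If $\Lambda>n^\theta$, or if $n$ is bounded by a constant, the statistical bound already proves the claim. Otherwise $t\le n$, and
$$
k_*^3\le\Lambda\le n^\theta\quad\text{in Theorem 2},\qquad (bt)^{3/2}\le\Lambda\le n^\theta\quad\text{in Theorem 3}.
$$
In both cases $J\le C\log n$ and $k_j^3/\pi_j\le Cn^\theta(\log n)^C$. Since $\theta<1$, condition (16) holds for large $n$, and Lemma 5 applies.

In case (a),
$$
s\ge ck_*^{-\gamma}\min_{j\ge0}4^j(j+1)^{-6\gamma}\ge ck_*^{-\gamma}.
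$$
This proves the lower bound of Theorem 2.

In case (b),
$$
s^{-1}\le C\ell_t^{5\gamma}\max_{j\ge0}4^{-j}\min\{2^jb,\sqrt{bt}\}^\gamma
\le C\ell_t^{5\gamma}\max\Big\{b^\gamma,\ \frac bt(bt)^{\gamma/2}\Big\}.
$$
Indeed, the expression being maximized equals $b^\gamma2^{j(\gamma-2)}$ for $2^j\le\sqrt{t/b}$, and it decreases afterwards. This is where the threshold $\gamma=2$ arises. We obtain $s/t^2\ge c\ell_t^{-5\gamma}/\Lambda$, which proves the lower bound of Theorem 3.

**The upper bounds.** The zero estimator has excess risk at most one, so we may assume that $t$ and $n$ exceed any fixed constant.

Given $k,m\ge2$, consider the following rule. It selects the filter of Proposition 1 if $\hat\Sigma$ is $k$-admissible, and the constant residual $1$ otherwise. If $\lambda=m^{-2}k^{-2-\gamma}\ge\lambda_n$, Lemma 4 bounds its risk by $C\lambda^{2r}$.

If $\lambda<\lambda_n$, first decrease $m$ and then $k$, one unit at a time and not below $2$, until $\lambda\ge\lambda_n$. At that point $\lambda\le C\lambda_n$, and the bounds on list size and iterations have only decreased. Thus any pair $(k,m)$ that fits the budget gives risk at most
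$$
C\big((m^2k^{2+\gamma})^{-2r}+\lambda_n^{2r}\big). \tag{18}
$$

For Theorem 2, take $k=\lfloor c_2k_*\rfloor$ and $m=\lfloor t/(4qk)\rfloor$, with $c_2$ small. If $k\ge2$, then $m\ge2$ and $\log M\ge k_*^2/2$. The list therefore has size at most $1+\exp(Ck^2)\le M$. Since $m^2k^{2+\gamma}\ge c\Lambda$, (18) proves the claim.

If $k<2$, then $\Lambda\le Ct^2$. Use the single residual $\varphi_m^q$, with $m=\min\{\lfloor t/q\rfloor,\lfloor\lambda_n^{-1/2}\rfloor\}$. By (3) and the argument following (6), it is an $m^{-2}$-filter for every $\hat\Sigma$. Lemma 4 again proves the claim.

For Theorem 3, use Proposition 1(ii) and pad the schedule with the pair $(0,0)$. Let $c_3$ be small.

- If $\gamma\le2$, take $k=2+\lfloor b/\ell_t^2\rfloor$ and $m=\lfloor c_3t/(k\ell_t)\rfloor$. For large $t$ we have $m\ge2$. The number of steps is at most $Ckm\ell_t\le t$, and $m^2k^{2+\gamma}\ge c\,t^2b^\gamma/\ell_t^{2+2\gamma}$.
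- If $\gamma>2$, take $m=2$ and $k=\lfloor c_3\sqrt{bt}/\ell_t\rfloor$. For large $t$ we have $k\ge2$. The number of steps is at most $C(k+k^2\ell_t/b)\le t$, and $m^2k^{2+\gamma}\ge c\,(bt)^{1+\gamma/2}/\ell_t^{2+\gamma}$.

Since $b\le t$, in each case the choice matches the larger of the two terms defining $\Lambda$, up to a power of $\ell_t$. Inequality (18) completes the proof. ∎
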